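# Rate-Optimal Adaptive Skewing of the Robbins-Monro Procedure for Extreme Quantiles

Claude

*Autonomous unpublished manuscript*

*Abstract:* Binary tests made at an extreme quantile almost all give the same response, so one tests at less extreme levels and extrapolates. How far to move depends on where the working model starts to hold, which is unknown. We give a procedure that makes this choice from the data, and we determine the attainable error up to constants. The working model is a location-scale family or the generalized Pareto family. The true tail is assumed regular, with any extreme value index above $-1/2$, and the loss is truncated squared error. Halve the failure probability repeatedly, and demand effective sample sizes $m_1\ge m_2\ge\cdots$ according as the model holds from the first, second, or a later halving onward. When the demanded errors are small, the number of specimens that is necessary and sufficient has order $\max_j jm_j$ if thresholds are measured exactly, $\sum_j m_j$ for sequential binary tests, and $\sum_j jm_j$ if the allocation of tests is fixed in advance. In particular, under a second-order condition with unknown exponent, sequential binary tests attain the same adaptive rate as exact measurements, and no nonsequential design does.

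*Key words and phrases:* Adaptive estimation, Extreme quantile, Minimax risk, Sensitivity testing, Sequential design, Stochastic approximation.

## 1. Introduction

In a sensitivity test each specimen has an unobserved threshold with distribution function $F$. A stimulus $x$ is applied, and one sees only whether the threshold was reached ($y=1$) or not ($y=0$, a failure). Reliability requirements concern the quantile $\zeta_p=F^{-1}(p)$ for $p$ such as $0.9999$, and the number $n$ of specimens is often smaller than $1/(1-p)$. Stochastic approximation (Robbins and Monro, 1951; Joseph, 2004) needs no model for its consistency, but it learns little until failures occur. Model-based designs (Wu, 1985; Neyer, 1994; Wu and Tian, 2014) can test where failures are common, but they rely on the model all the way to $\zeta_p$. Joseph, Tian and Wu (2007) sought a compromise by giving more weight to observations near the root. Wang, Tian and Wu (2015) skewed the Robbins-Monro-Joseph iteration toward the center of the distribution. They found large gains for extreme $p$ and left the amount of skewing to the experimenter.

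This leaves two questions. How far from the target should one test when the quality of the model is unknown? And how much accuracy is lost because the thresholds are not observed?

For observed thresholds, related questions have been studied in extreme value theory. Hall and Welsh (1984) and Drees (2001) obtained minimax bounds for the tail index. Carpentier and Kim (2015) and Boucheron and Thomas (2015) treated adaptation to an unknown second-order parameter. Their estimators reuse one sample at every depth in the tail, whereas a binary test is informative near one depth only. For binary data, Broniatowski and Miranda (2020) proposed a sequential design based on a parametric tail model. Sharp results exist for noisy binary search (Karp and Kleinberg, 2007; Gretta and Price, 2023) and for estimating a mean from threshold queries (Lau and Scarlett, 2026), but they do not concern extrapolation to a rare level. We know of no minimax theory for that problem.

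We answer both questions, up to constants, for regular tails and truncated squared error. The proposed procedure starts deep in the tail and increases its skew for as long as the data agree with the working model. It balances bias and variance for every regular $F$, uniformly in $p$, and it tolerates very poor starting values. Matching lower bounds show which nonincreasing sequences of effective sample sizes can be attained by measured thresholds, by sequential tests, and by tests with a fixed allocation.

Section 2 reviews the recursions and formulates the problem. Section 3 develops the procedure, and Section 4 compares it with all other procedures under the three observation schemes. Section 5 contains some remarks. The longer proofs are in the appendix.

## 2. Robbins-Monro procedures and extrapolation in the tail

The procedures of Robbins and Monro (1951), Joseph (2004) and Wang, Tian and Wu (2015) all have the form
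$$x_{r+1}=x_r-a_r(y_r-b_r),\tag{2.1}$$
where the constants $a_r$ and $b_r$ are fixed in advance. The first takes $b_r=p$, and the other two let $b_r$ tend to $p$. The skewed version derives the constants from an asymmetric quadratic loss with skewness coefficient $\lambda$. In this paper *skewing* means aiming (2.1) at a less extreme probability than $p$ and correcting for the displacement by a working model. We treat upper quantiles; lower quantiles follow by symmetry.

Let $1-p\le 1/16$, and let $T\ge3$ be the integer with $1/4<2^T(1-p)\le1/2$. Put
$$q_t=(1-p)2^{T-t},\qquad U(t)=F^{-1}(1-q_t),\qquad d_i=U(i)-U(i-1).$$
Thus $U(T)=\zeta_p$, and $d_i$ is the increase in stimulus that halves the failure probability. The *depth* $h(x)$ of a stimulus is defined by $1-F(x)=q_{h(x)}$.

Fix known constants $\kappa\ge2$ and $0\le\beta<1/2$. Call $F$ *regular* if it is continuous, $U$ has a positive continuous derivative on $[0,T+1]$, and
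$$\kappa^{-1}2^{-\beta(t-s)}\le \frac{U'(t)}{U'(s)}\le\kappa2^{\kappa(t-s)},\qquad 0\le s\le t\le T+1,\tag{2.2}$$
$$|U(0)|\le e^{\sqrt n},\qquad e^{-\sqrt n}\le U'(0)\le e^{\sqrt n}.\tag{2.3}$$
For $\beta>0$ and a suitable $\kappa$ not depending on $p$, (2.2) holds for the normal, logistic, extreme value and Cauchy distributions, and for a generalized Pareto distribution with index $\gamma\ge-\beta$. Condition (2.3) allows the initial guesses of location and scale to be wrong by a factor $e^{\sqrt n}$.

Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and $\beta$, and $\asymp$ denotes equality up to such constants. We also write
$$\omega=2^{(2\beta+1)/4},\qquad\text{so that}\qquad 2^\beta<\omega<\sqrt2 .$$

Two working models are considered, indexed by $k$.

* $k=1$: the location-scale family $G\{(x-\mu)/\sigma\}$ for a known continuous $G$. Let $d_i^0$ be the spacings $d_i$ of $G$.
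* $k=2$: the generalized Pareto family $U(t)=\mu+\sigma(2^{\gamma t}-1)/\gamma$, with $\gamma$ unknown. Let $d_i^0=1$.

Put $v_i=\log(d_i/d_i^0)$. If the model is true, $v_i$ is a polynomial in $i$ of degree less than $k$. For a *level* $j\in\{3,\dots,T\}$ define
$$B_j(F)=\min_{\deg Q<k}\ \max_{j-k<i\le T}|v_i-Q(i)|,\qquad K_j(F)=\frac1{d_T}\Big\{d_j+\sum_{i=j+1}^T(i-j)^{k-1}d_i\Big\}.$$
Here $B_j$ is the error of the model between level $j$ and the target, and $K_j$ is the factor by which extrapolation from level $j$ magnifies errors. Both are nonincreasing in $j$, with $B_T=0$ and $K_T=1$. Also $K_j\ge(T-j)^{k-1}$ for $j<T$.

For $k=1$ and a normal or logistic $F$, $K_j$ has order $T-j+1$. For $k=2$ and a fixed $\gamma$, it has order $T-j+1$, $(T-j+1)^2$ or $2^{|\gamma|(T-j)}$ as $\gamma$ is positive, zero or negative. For $i\le j$, (2.2) gives $d_i\le\kappa2^{\beta(j-i)}d_j$, and hence
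$$K_i\le\kappa(j-i+1)^22^{\beta(j-i)}K_j\le C\omega^{j-i}K_j.\tag{2.4}$$

The risk of an estimate $\hat\zeta$ is
$$R(F)=E\min\{1,(\hat\zeta-\zeta_p)^2/d_T^2\}.$$
By (2.2), this is equivalent up to constants to the truncated mean square of $\log[\{1-F(\hat\zeta)\}/(1-p)]$, the logarithmic error in the failure probability actually achieved.

## 3. The new procedure

A *profile* is a sequence $m_{j_0}\ge\cdots\ge m_J>0$ with $3\le j_0\le J\le T$. It specifies the effective sample size wanted at each level. Write $\varepsilon_j^2=2^j/m_j$, which has the order of the reciprocal of the expected number of failures in $m_j$ runs at depth $j$. Put
$$N_1=\max_j\,(j-j_0+1)m_j,\qquad N_2=\sum_jm_j,\qquad N_3=\sum_j(j-j_0+1)m_j.\tag{3.1}$$
Then $N_1\le N_2\le N_3$. Our aim is a procedure for which
$$R(F)\le C\min_{j_0\le j\le J}K_j(F)^2\{B_j(F)^2+\varepsilon_j^2\}\quad\text{for every regular }F.\tag{3.2}$$

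We first normalize the profile. Replace $m_j$ by $c_0\max_{j_0\le i\le j}2^{i-j}m_i$, where $c_0$ is a small constant. Each new $m_j$ is at least $c_0$ times the old one, and each $N_\nu$ is multiplied by at most $Cc_0$. Then drop the levels with $\varepsilon_j>1$, for which (3.2) is trivial because $R\le1\le K_j$. For the same reason, $n$ may be taken large when $N_\nu\le n$. Thus, to obtain (3.2) with $n\ge N_\nu$ specimens, we may assume
$$m_j/2\le m_{j+1}\le m_j,\qquad \varepsilon_J\le1,\tag{3.3}$$
and use up to $C(N_\nu+\sqrt n\log n)$ specimens. We assume (3.3) in the construction.

The procedure begins by bracketing the quantiles $U(1),\dots,U(J)$.

**Proposition 3.1.** Let $N_1\le n$. There is a sequential search with at most $C(N_1+\sqrt n\log n)$ runs that, for every regular $F$, has probability at least $1-C\varepsilon_{j_0}^2$ of returning points with
$$i+\tfrac14\le h(z_i)\le i+\tfrac34,\qquad i=0,\dots,J.\tag{3.4}$$

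*Proof.* To find $z_i$, bisect an interval that contains $I_i=[U(i+0.4),U(i+0.6)]$. Make $r_i$ runs at the midpoint $x$. Keep the right half if the fraction of failures exceeds $q_{i+1/3}$, keep the left half if it is below $q_{i+2/3}$, and otherwise accept $z_i=x$. By the Chernoff bound, a step discards part of $I_i$ or accepts a point violating (3.4) with probability at most $C\exp(-cr_i2^{-i})$. If neither happens, the number of steps is at most one plus the binary logarithm of the ratio of the initial length to $|I_i|$.

For $i=0,1$, start from $[-Ce^{\sqrt n},Ce^{\sqrt n}]$. By (2.2) and (2.3), $C\sqrt n$ steps suffice. Taking $r_i=\lceil C\log n\rceil$ makes the error probability at most $C/n\le C\varepsilon_{j_0}^2$.

For $i\ge2$, start from $[z_{i-1},z_{i-1}+C(z_{i-1}-z_{i-2})]$. By (2.2) this contains $I_i$ and has length at most $C|I_i|$, so $C$ steps suffice. Take $r_i=\lceil C2^i(1+\log\varepsilon_{j_0}^{-2}+J-i)\rceil$. The error probabilities then sum to at most $C\varepsilon_{j_0}^2$. The search is abandoned if a bound on the number of steps is exceeded or if $z_1\le z_0$.

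It remains to count the runs for $i\ge2$. With $\Lambda=2^{-j_0}N_1$ and $g=J-j_0$, there are at most $C2^{j_0}2^g(1+\log\Lambda)$ of them. Since $2^J\le m_J$, we have $2^g(g+1)\le\Lambda$. If $2^g\le\sqrt\Lambda$, then $2^g(1+\log\Lambda)\le2\Lambda$. Otherwise $1+\log\Lambda\le2(g+1)$, and the same inequality follows. The count is therefore at most $CN_1$. ∎

The event on which (3.4) fails contributes at most $C\varepsilon_{j_0}^2$ to the risk, which is allowed by (3.2). From now on we condition on points satisfying (3.4).

Let $w_i=z_i-z_{i-1}$. By (2.2) there are constants $c_1$ and $c_2$ such that $c_2w_i\le d_i\le Cw_i$, and $F'\ge c_1q_i/w_i$ on $[z_{i-1},z_i]$. To estimate $U(i)$, start at $x_1=z_i$ and use the skewed recursion
$$x_{r+1}=\Pi_i\Big[x_r-\frac{w_i}{c_1q_ir}\{y_r-(1-q_i)\}\Big],\tag{3.5}$$
where $\Pi_i$ is the projection onto $[z_{i-1},z_i]$.

A *block at level* $l$ makes $\lceil m_l\rceil$ fresh runs of (3.5) for each $i$ with $\max(1,l-k-1)\le i\le l$. It uses at most $8m_l$ runs. Call the final iterates $\hat U(i)$. Whenever both $\hat U(i-1)$ and $\hat U(i)$ are available, put
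$$\hat v_i=\log\big[\max\{\hat U(i)-\hat U(i-1),\,c_2w_i\}/d_i^0\big].$$
The error of the block is $\eta=|\hat U(l)-U(l)|/d_l+\sum_i|\hat v_i-v_i|$.

For $l>j_0$, the lack of fit at level $l$ is measured by
$$\delta_l=v_l-v_{l-1}\quad(k=1),\qquad \delta_l=v_l-2v_{l-1}+v_{l-2}\quad(k=2).$$
Let $\hat\delta_l$ be the same expression in the $\hat v_i$. The block *agrees* with the model if $|\hat\delta_l|\le A_0\varepsilon_l$, and otherwise it *disagrees*.

**Proposition 3.2.** For a block at level $l$, $E\eta^2\le C\varepsilon_l^2$. The constant $A_0$ can be chosen, depending only on $\kappa$ and $\beta$, so that the following hold.

(a) If $|\delta_l|\le4\varepsilon_l$, the block disagrees with probability at most $1/256$.

(b) If $|\delta_l|\ge2A_0\varepsilon_l$, it agrees with probability at most $\min\{1/256,\,C\varepsilon_l^2/\delta_l^2\}$.

*Proof.* We use the standard bound for projected stochastic approximation (see Nemirovski et al., 2009). Let $\xi_r=x_r-U(i)$ and $\Gamma=3w_i^2/(c_1^2q_i)$. On the bracket, $\{F(x_r)-1+q_i\}\xi_r\ge c_1q_i\xi_r^2/w_i$ and $E\{(y_r-1+q_i)^2\mid x_r\}\le3q_i$. Projection does not increase the distance to $U(i)$, so
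$$E\xi_{r+1}^2\le(1-2/r)E\xi_r^2+\Gamma/r^2 .$$
Induction gives $E\xi_{r+1}^2\le\Gamma/r$. Hence $E\{\hat U(i)-U(i)\}^2\le Cd_l^2\varepsilon_l^2$.

The logarithm is Lipschitz on $[c_2w_i,\infty)$ with constant at most $C/d_l$, and this half-line contains $d_i$. Therefore $E\eta^2\le C\varepsilon_l^2$. Since $|\hat\delta_l-\delta_l|\le2\eta$, (a) and (b) follow from Chebyshev's inequality. ∎

The amount of skewing is now chosen as follows.

1. Start at level $l=J$.
2. While $l>j_0$, run blocks at level $l$ until the agreements at this level outnumber the disagreements. Then lower $l$ by one.
3. Charge $m_l$ for each block at level $l$. Leave step 2 at once if the next block would bring the total charge above $4N_2$.
4. At the level $\hat l$ so reached, run one fresh block. Let $\hat Q$ be the polynomial of degree less than $k$ that interpolates $\hat v_i$ at $\hat l-k<i\le\hat l$, and report
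$$\hat\zeta=\hat U(\hat l)+\sum_{i=\hat l+1}^Td_i^0\exp\{\hat Q(i)\}.\tag{3.6}$$

The model is never formally rejected. A level where it fits is passed after a few blocks, and a level where it fits badly tends to absorb the rest of the budget. The expensive evidence needed to stop is thus collected only where it is needed.

Comparing estimates at successive levels is the idea of Lepski (1990). For $k=2$, (3.6) is the three-quantile fit of Pickands (1975). Step 2 is a gambler's ruin test; budgeted comparisons of a similar kind appear in Feige et al. (1994) and Assadi and Wang (2020).

**Theorem 3.1.** For any profile with $N_2\le n$, the procedure applied to the normalized profile uses at most $n$ binary tests and satisfies (3.2).

The proof is in the appendix.

As an illustration, take the logistic working model and $m_j=n/j^2$ for $3\le j\le T$. One procedure then has three guarantees.

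* If the logistic model is true, $R\le CT^2/n$. This is the parametric order.
* For every regular $F$, $R\le CT^2/\{n(1-p)\}$. Up to the factor $T^2$, this is the order obtained by testing at the target.
* Suppose $F$ is the extreme value or skewed logistic distribution used by Wang, Tian and Wu (2015), and $n(1-p)\le1$. Then $B_j=O(2^{-j})$, and $R=O\{T^2(\log^2n/n)^{2/3}\}$. Since $T\asymp\log\{1/(1-p)\}$, the risk tends to zero for $1-p$ as small as any power of $1/n$.

## 4. Comparisons with other observation schemes

We compare three ways of using $n$ specimens. Randomized procedures are allowed in each.

1. *Measured thresholds.* An independent sample of size $n$ from $F$ is observed.
2. *Sequential tests.* Each stimulus may depend on all earlier responses.
3. *Tests with a fixed allocation.* Points satisfying (3.4) are supplied free of charge, and guarantees must hold for every such choice. Before any response is seen, each run is assigned to one of the intervals $(-\infty,z_0]$, $[z_0,z_1],\dots,[z_J,\infty)$. Its position within that interval may be chosen sequentially.

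Scheme 3 includes every nonsequential design. It also allows the recursions (3.5) with any schedule of skews fixed in advance.

**Theorem 4.1.** Let $\nu\in\{1,2,3\}$. For any profile with $N_\nu\le n$, some procedure under scheme $\nu$ satisfies (3.2).

For the converse, call $F_0$ a *reference distribution* if it belongs to the working model and its function $U$, written $V$, has three properties. It satisfies (2.3). It satisfies (2.2) with $\kappa/2$ in place of $\kappa$. It is twice differentiable with $|V''|\le\kappa V'$ on $[0,T+1]$. For $\beta>0$ and large $\kappa$, the standard normal, logistic and exponential distributions qualify in the models that contain them.

**Theorem 4.2.** There is $c>0$, depending only on $\kappa$ and $\beta$, with the following property. Consider a profile and a reference distribution with $K_j(F_0)\varepsilon_j\le c$ for $j_0\le j\le J$. Suppose that a procedure under scheme $\nu$ satisfies
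$$R(F)\le K_j(F)^2\varepsilon_j^2\quad\text{for every }j\in[j_0,J]\text{ and every regular }F\text{ with }B_j(F)=0.\tag{4.1}$$
Then $n\ge cN_\nu$.

Both proofs are in the appendix. A constant factor in (4.1) can be absorbed into the profile. The two theorems therefore show that $N_\nu$ is the order of the required sample size, whenever the demanded risks are below a small constant.

When $j_0=J$ the three quantities in (3.1) coincide. So if one knows where the model starts to hold, binary responses lose only a constant factor.

In general $N_2\le\{1+\log(J-j_0+1)\}N_1$, and only levels with $2^j\le n$ matter. Under the conditions of Theorem 4.2, any profile attainable with $n$ measured thresholds is thus attainable with $O(n\log\log n)$ sequential tests. For $m_j\propto1/(j-j_0+1)$ over a number of levels of order $\log n$, this factor is necessary, and a fixed allocation needs a factor of order $\log n$.

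For the classes customary in extreme value theory, even the factor $\log\log n$ disappears. Fix $H>0$, and let $\mathcal H_\rho$ consist of the regular $F$ with
$$B_j(F)\le H2^{-\rho j},\qquad 3\le j\le T.$$
For $k=2$, a bound of this form holds when $d_{i+1}/d_i=2^\gamma\{1+O(2^{-\rho i})\}$. That relation follows from the usual second-order condition with a power rate (de Haan and Ferreira, 2006, Section 2.3).

Fix $0<\rho_1\le\rho_2$. For $1\le L\le\sqrt n$, put $j(\rho)=\lfloor\log_2(n/L)/(1+2\rho)\rfloor$, and take $J=j(\rho_1)$ in scheme 3. Say that the *price* $L=L_n$ is attainable if there are procedures and a constant $C'$ such that, for all large $n$,
$$R(F)\le C'K_{j(\rho)}(F)^2\Big(\frac Ln\Big)^{2\rho/(1+2\rho)}\quad\text{for all }\rho\in[\rho_1,\rho_2],\ F\in\mathcal H_\rho.\tag{4.2}$$

**Corollary 4.1.** Let $n\to\infty$ with $n(1-p)\le1$. The prices in Table 4.1 are attainable. Suppose also that there are reference distributions with $K_3(F_0)=n^{o(1)}$. If $\rho_1<\rho_2$, no price of smaller order is attainable. If $\rho_1=\rho_2$ and $L=1$, the constant $C'$ cannot be replaced by a sequence tending to zero.

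Table 4.1: Sample size required for a profile, and the price $L$ in (4.2).

| Scheme | Sample size | $\rho$ known | $\rho$ unknown |
|---|---|---|---|
| Measured thresholds | $\max_j(j-j_0+1)m_j$ | $1$ | $\log n$ |
| Sequential tests | $\sum_jm_j$ | $1$ | $\log n$ |
| Fixed allocation | $\sum_j(j-j_0+1)m_j$ | $1$ | $\log^2n$ |

For $\beta>0$ and large $\kappa$, the condition on $K_3(F_0)$ holds for the normal, logistic and generalized Pareto working models whenever $\log\{1/(1-p)\}=n^{o(1)}$. The corollary is proved in the appendix. It also identifies the right amount of skewing: the best level in (3.2) for the class $\mathcal H_\rho$ has failure probability of order $(L/n)^{1/(1+2\rho)}$, however far beyond it the target lies.

## 5. Conclusions and further remarks

For regular tails, the amount of skewing can be learned during the experiment, and the resulting risk is optimal in order. Under a second-order condition, observing a single bit from each specimen then costs nothing in rate. When the exponent is unknown, this requires that the allocation of runs among depths respond to the data.

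The results have limits. They concern orders of magnitude, the constants have not been optimized, and no simulations are reported. We therefore make no claim for samples as small as twenty. We also do not compute an optimal $\lambda$ for the particular recursion of Wang, Tian and Wu (2015).

The restriction $\beta<1/2$ marks the range in which extrapolation pays. For a generalized Pareto tail with $\gamma<-1/2$, the product $K_j^22^j$ is smallest in order at $j=T$.

The agreement between schemes 1 and 2 depends on the loss. The lower bound $n\ge cN_2$ is proved from error probabilities of constant size, so it also applies to error bounds that hold with a fixed high probability. Under that weaker criterion, Carpentier and Kim (2015) showed that measured thresholds pay only $\log\log n$ for the tail index.

## Appendix

The first lemma bounds the error of (3.6) without any probability.

**Lemma A1.** Let $l\le j$, and let (3.6) be computed from a block at level $l$ with error $\eta$. Put
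$$Z=B_j+\omega^{j-l}\eta+\sum_{i=l+1}^j\omega^{j-i}|\delta_i|.$$
Then $\min\{1,|\hat\zeta-\zeta_p|/d_T\}\le CK_jZ$.

*Proof.* Let $Q_i$ be the polynomial of degree less than $k$ that interpolates $v$ at $i-k+1,\dots,i$. For integers $t$ we have
$$|\hat Q(t)-Q_l(t)|\le(t-l+1)^{k-1}\eta\quad(t>l),\qquad Q_i(t)-Q_{i-1}(t)=(t-i+1)^{k-1}\delta_i\quad(t\ge i).$$
Comparing $Q_j$ with the minimizer in the definition of $B_j$ gives $|Q_j(t)-v_t|\le4(t-j)^{k-1}B_j$ for $j<t\le T$.

Put $e_t=\hat Q(t)-v_t$. For $l<t\le j$, use $v_t=Q_t(t)$ and $t-i+1\le C\omega^{t-i}$. For $t>j$, use $t-i+1\le(t-j)(j-i+2)$ for $i\le j$. Telescoping gives
$$|e_t|\le C\omega^{t-j}Z\quad(l<t\le j),\qquad |e_t|\le C(t-j)^{k-1}Z\quad(j<t\le T).$$
All these bounds are at most $CK_jZ$. If $CK_jZ\ge1$ there is nothing to prove, so assume $|e_t|\le1$ for all $t$. Since
$$\hat\zeta-\zeta_p=\hat U(l)-U(l)+\sum_{t=l+1}^Td_t(e^{e_t}-1),$$
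we obtain
$$|\hat\zeta-\zeta_p|\le CZ\Big\{\sum_{t=l}^j\omega^{t-j}d_t+\sum_{t=j+1}^T(t-j)^{k-1}d_t\Big\}.$$
The first sum is at most $Cd_j$, because $d_t\le\kappa2^{\beta(j-t)}d_j$ and $\omega>2^\beta$. The result follows. ∎

**Lemma A2.** Assume (3.3) and (3.4). Suppose that $\hat l\in[j_0,J]$ is independent of the final block and satisfies, for every $l>j_0$,

1. $\Pr(\hat l=l)\le7^{-(l-j_0)}$ whenever $|\delta_i|\le4\varepsilon_i$ for all $l\le i\le J$;
2. $\delta_l^2\Pr(\hat l<l)\le C\varepsilon_l^2$.

Then (3.6) satisfies (3.2).

*Proof.* Fix $j$, and let $j'$ be the last level in $[j,J]$ with $j'=j$ or $\varepsilon_{j'}\le B_j$. Then $K_{j'}\le K_j$, $B_{j'}\le B_j$ and $\varepsilon_{j'}\le\max(\varepsilon_j,B_j)$. Replacing $j$ by $j'$, we may assume that $B_j\le\varepsilon_i$ for all $i>j$. It follows that $|\delta_i|\le2^kB_j\le4\varepsilon_i$ for all $i>j$.

On the event $\hat l=l>j$, apply Lemma A1 with $j$ replaced by $l$. By Proposition 3.2, the conditional risk is at most $CK_j^2(B_j^2+\varepsilon_l^2)$. By (3.3), $\varepsilon_l^2\le4^{l-j}\varepsilon_j^2$. Condition 1 now bounds the total contribution of these events by $CK_j^2(B_j^2+\varepsilon_j^2)$.

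On the event $\hat l\le j$, the variable $Z$ of Lemma A1 is at most
$$B_j+\sum_{l=j_0}^j\omega^{j-l}\eta\,1\{\hat l=l\}+\sum_{i=j_0+1}^j\omega^{j-i}|\delta_i|\,1\{\hat l<i\}.$$
By Minkowski's inequality, Proposition 3.2 and condition 2, the $L^2$ norm of this expression is at most $B_j+C\sum_{i\le j}\omega^{j-i}\varepsilon_i$. Since $\varepsilon_i\le2^{-(j-i)/2}\varepsilon_j$ and $\omega<\sqrt2$, the norm is at most $B_j+C\varepsilon_j$. ∎

**Proof of Theorem 3.1.** After the initial search, the procedure uses at most $40N_2$ runs. It remains to check the conditions of Lemma A2.

Attach to each level $i$ an infinite sequence of independent blocks, independent across levels. Let $M_i\le\infty$ be the first time that agreements outnumber disagreements.

Suppose $|\delta_i|\le4\varepsilon_i$. If $M_i>r$, at least half of the first $r$ blocks disagree. By Proposition 3.2(a),
$$\Pr(M_i>r)\le2^r256^{-r/2}=8^{-r}.\tag{A.1}$$
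Hence $Ee^{M_i}\le e+(e-1)\sum_{r\ge1}(e/8)^r\le e^2$. For $i\ge l$ we have $m_i\le m_l$, so Jensen's inequality gives $E\exp(M_im_i/m_l)\le\exp(2m_i/m_l)$.

The event $\hat l=l>j_0$ implies $\sum_{i\ge l}M_im_i>4N_2$. Under the hypothesis of condition 1, Markov's inequality gives
$$\Pr(\hat l=l)\le\exp(-2N_2/m_l)\le\exp\{-2(l-j_0+1)\}.$$
This proves condition 1.

Condition 2 is immediate if $|\delta_l|<2A_0\varepsilon_l$. Otherwise let $\pi$ be the probability that a block at level $l$ agrees. By the gambler's ruin formula and Proposition 3.2(b),
$$\Pr(\hat l<l)\le\Pr(M_l<\infty)=\frac{\pi}{1-\pi}\le\frac{C\varepsilon_l^2}{\delta_l^2}.\qquad∎$$

**Proof of Theorem 4.1.** Scheme 2 is covered by Theorem 3.1. For the other schemes, run $l-j_0$ blocks at each level $l>j_0$. Say that the level passes if a strict majority of them agree. Let $\hat l$ be the largest level that does not pass, or $j_0$ if all pass.

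Condition 1 of Lemma A2 follows from the calculation in (A.1). A level passes with probability at most $2\pi$ by Markov's inequality, so condition 2 follows from Proposition 3.2(b). Neither argument uses independence between levels.

Under scheme 3, also run one extra block at every level, and use the one at $\hat l$ as the final block. The allocation is fixed, and at most $8N_3$ runs are made.

Under scheme 1, a measured threshold $X$ simulates a test at $x$ through $y=1\{X\le x\}$. Use one part of the sample for Proposition 3.1 and a second part for the final block. A third part, of size at most $8N_1$, supplies the test blocks and is reused at every level. ∎

For the lower bounds we alter $F_0$ beyond a given depth. Let $V$ and $h_0$ be its quantile and depth functions, and put $\varrho=\omega^2/2<1$.

**Lemma A3.** Let $3\le j\le T$, $K=K_j(F_0)$ and $0<\tau\le1/(10K)$. There is a regular $F_j$ with the following properties.

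(a) $B_j(F_j)=0$, and $B_i(F_j)\le\tau(j-i)$ for $i<j$.

(b) $K_j(F_j)\le2K$, $d_T(F_j)\le d_T(F_0)$, and $\zeta_p(F_0)-\zeta_p(F_j)\ge\tau Kd_T(F_0)/2$.

(c) $F_j(x)=F_0(x)$ when $h_0(x)\le j-3$. At any other $x$ with $F_0(x)<1$, the depths $t$ under $F_0$ and $s$ under $F_j$ satisfy $0\le\min(1,s-t)\le C\tau\omega^{t-j}$.

(d) The Kullback–Leibler divergence of $F_j$ from $F_0$ is at most $C\tau^22^{-j}$. For a binary test at $x$ with $h_0(x)=t$, it is at most $C\tau^22^{-j}\varrho^{t-j}1\{t>j-3\}$.

*Proof.* Let $\psi(t)=\min\{1,(t-j+3)_+\}$ if $k=1$, and $\psi(t)=(t-j+3)_+$ if $k=2$. On $[0,T+1]$ we have $\psi\le5K$, so $\tau\psi\le1/2$. Define
$$U(t)=V(0)+\int_0^tV'(u)e^{-\tau\psi(u)}\,du,\qquad 0\le t\le T+1.$$
Let $F_j$ equal $F_0$ below $V(0)$ and have quantile function $U$ on $[0,T+1]$. Beyond $U(T+1)$, let $1-F_j$ be the constant multiple of $1-F_0$ that makes $F_j$ continuous. Since $V'/2\le U'\le V'$, $F_j$ is regular and the first two claims in (b) hold.

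On $[j-2,T+1]$, $U$ coincides with a member of the working model. At a depth $t<j-2$, $\log U'$ differs from the log derivative of that member by at most $\tau$ if $k=1$, and by $\tau(j-3-t)_+$ if $k=2$. This gives (a). The last claim in (b) follows from
$$V(T)-U(T)\ge\frac\tau2\int_0^T\psi V'\ge\frac\tau2Kd_T(F_0).$$

The first claim in (c) holds because $\psi=0$ up to depth $j-3$. Now let $V(j-3)<x\le U(T+1)$, so that $x=V(t)=U(s)$ with $s\ge t$. By (2.2),
$$c\min(1,s-t)V'(t)\le U(s)-U(t)=V(t)-U(t)\le\tau\int_{j-3}^t\psi V'\le C\tau\omega^{t-j}V'(t).$$
Beyond $U(T+1)$ the difference $s-t$ is constant. This proves (c).

Let $\ell=dF_j/dF_0$. We claim that
$$|\ell(x)-1|\le C\tau\omega^{t-j}1\{t>j-3\}.\tag{A.2}$$
For $V(j-3)<x<U(T+1)$,
$$\ell(x)=2^{-(s-t)}e^{\tau\psi(s)}V'(t)/V'(s),$$
which is at most $\kappa$ by (2.2). If $s-t\ge1$, (A.2) follows from this bound and (c). If $s-t<1$, the condition $|V''|\le\kappa V'$ gives $|\log\ell|\le(1+\kappa)(s-t)+\tau\{\psi(t)+1\}$, and (A.2) follows again. Beyond $U(T+1)$ we have $\ell=2^{-(s-t)}$, and (c) applies directly.

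Under $F_0$ the depth of a threshold has density $q_u\log2$ at $u>0$. Hence, for $t\ge j-3$,
$$\int_{h_0>t}(\ell-1)^2\,dF_0\le C\tau^2\int_t^\infty\omega^{2(u-j)}2^{-u}\,du\le C\tau^22^{-j}\varrho^{t-j}.\tag{A.3}$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so $t=j-3$ gives the first claim in (d). For a test at depth $t>j-3$, the $\chi^2$ divergence is $\{F_j(x)-F_0(x)\}^2/\{q_t(1-q_t)\}$. By the Cauchy–Schwarz inequality and $q_t\le1/2$, this is at most twice the left side of (A.3). ∎

**Proof of Theorem 4.2.** For each $j$ take $F_j$ from Lemma A3 with $\tau=A\varepsilon_j$. The constant $A$ is chosen below, and $c$ is then taken small enough for the lemma to apply. Write $P_j$ and $P_0$ for the laws of the experiment under $F_j$ and $F_0$.

Under scheme 3, supply the points $z_i=V(i+1/2)$. They satisfy (3.4) for every $F_j$, because the bound in Lemma A3(c) is at most $CA\varepsilon_J\le1/4$ for $t\le J+1/2$.

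Let $E_j$ be the event $\hat\zeta<\zeta_p(F_0)-\tau K_j(F_0)d_T(F_0)/4$. By (4.1), Lemma A3(b) and Markov's inequality, $P_j(E_j^c)\le64/A^2$. Applying (4.1) to $F_0$ at level $j_0$, and using (2.4), gives
$$P_0(E_j)\le\frac{16K_{j_0}(F_0)^2\varepsilon_{j_0}^2}{A^2K_j(F_0)^2\varepsilon_j^2}\le\frac C{A^2}\varrho^{j-j_0}.$$
Fix $A$ so large that
$$P_j(E_j^c)\le\tfrac14,\qquad P_0(E_j)\le\tfrac1{16}\varrho^{j-j_0}.\tag{A.4}$$
As in the constrained risk arguments of Lepski (1990) and Brown and Low (1996), the small second probability forces a large divergence. By the data processing inequality,
$$\mathrm{KL}(P_j\Vert P_0)\ge\tfrac34\log\{1/P_0(E_j)\}-\log2\ge c(j-j_0+1).\tag{A.5}$$
By Lemma A3(d), one measured threshold contributes at most $C/m_j$ to this divergence, and one test at $x$ contributes at most
$$\varphi_j(x)=Cm_j^{-1}\varrho^{h_0(x)-j}1\{h_0(x)>j-3\}.$$

*Scheme 1.* Here (A.5) gives $c(j-j_0+1)\le Cn/m_j$ for every $j$. Hence $N_1\le Cn$.

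*Scheme 3.* Let $n_i$, $i=0,\dots,J+1$, be the expected numbers of runs assigned to the successive intervals. They are the same under all the distributions considered. The chain rule and (A.5) give
$$c(j-j_0+1)m_j\le C\sum_{i\ge j-3}n_i\varrho^{i-j}.$$
Summing over $j$ gives $N_3\le C\sum_in_i\le Cn$.

*Scheme 2.* The allocation may now differ under $F_0$ and $F_j$, so we bound it under $F_0$. Stop the experiment just before any run that would make $\sum_r\varphi_j(x_r)$ exceed $1/8$. Let $S$ be the event that it is not stopped. The stopped experiment has divergence at most $1/8$, so its total variation distance is at most $1/4$ by Pinsker's inequality. Therefore
$$P_0(S\cap E_j^c)\le P_j(E_j^c)+\tfrac14\le\tfrac12 .$$
With (A.4) this gives $P_0(S^c)\ge7/16$. In the original experiment we thus have $E_0\sum_r\varphi_j(x_r)\ge7/128$. Multiply by $m_j$ and sum over $j$. Since $\sum_jm_j\varphi_j(x)\le C$ for every $x$, we obtain $N_2\le Cn$. ∎

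**Proof of Corollary 4.1.** For large $n$, all the levels $j(\rho)$ lie in $[3,T]$. Take $m_j=n/(3L)$ for $j(\rho_2)\le j\le j(\rho_1)$. There is one such level if $\rho_1=\rho_2$, and there are at most $\log_2n$ in any case. For each entry of Table 4.1, $N_\nu\le n$. Theorem 4.1 and the choice $j=j(\rho)$ in (3.2) give (4.2).

Conversely, suppose that (4.2) holds, and put $m=n/L$. Fix a large integer $s$. Consider the levels $j$ for which $j+s=j(\rho)$ for some $\rho\in[\rho_1,\rho_2]$, with the constant profile $m_j=m/(C'2^{s+1})$. Since $K_{j+s}\le K_j$, (4.2) gives $R(F)\le K_j(F)^2\varepsilon_j^2$ on $\mathcal H_\rho$. Moreover
$$\varepsilon_j^2\le2C'2^{-2\rho(j+s)}.$$
It follows that $K_j(F_0)\varepsilon_j\to0$ uniformly in $j$. By Lemma A3(a), for $i<j$,
$$B_i(F_j)\le A\sqrt{2C'}\,2^{-\rho_1s}(j-i)2^{-\rho_1(j-i)}\,2^{-\rho i}.$$
So $F_j\in\mathcal H_\rho$ once $s$ is large in terms of $C'$, $H$, $\rho_1$ and $A$. Clearly $F_0\in\mathcal H_\rho$ as well.

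The proof of Theorem 4.2 uses (4.1) only at $F_0$ and the $F_j$, so it applies here. In scheme 3, the $s$ additional points $z_i$ still satisfy (3.4) by Lemma A3(c), because $\max_j\varepsilon_j\to0$.

If $\rho_1<\rho_2$, the number of levels has order $\log n$. Then $n\ge cN_\nu$ forces $L$ to be at least of order $\log n$ for $\nu=1,2$, and at least of order $\log^2n$ for $\nu=3$. If $\rho_1=\rho_2$ and $L=1$, one value of $s$ serves for all $C'\le1$, and $n\ge cN_\nu$ gives $C'\ge c2^{-s-1}$. ∎

## References

Assadi, S. and Wang, C. (2020). Exploration with Limited Memory: Streaming Algorithms for Coin Tossing, Noisy Comparisons, and Multi-Armed Bandits. *Proceedings of the 52nd ACM Symposium on Theory of Computing*, 1237–1250.

Boucheron, S. and Thomas, M. (2015). Tail Index Estimation, Concentration and Adaptivity. *Electronic Journal of Statistics.* **9**, 2751–2792.

Broniatowski, M. and Miranda, E. (2020). A Sequential Design for Extreme Quantiles Estimation under Binary Sampling. arXiv:2004.01563.

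Brown, L. D. and Low, M. G. (1996). A Constrained Risk Inequality with Applications to Nonparametric Functional Estimation. *The Annals of Statistics.* **24**, 2524–2535.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and Minimax Optimal Estimation of the Tail Coefficient. *Statistica Sinica.* **25**, 1133–1144.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* New York: Springer.

Drees, H. (2001). Minimax Risk Bounds in Extreme Value Theory. *The Annals of Statistics.* **29**, 266–294.

Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with Noisy Information. *SIAM Journal on Computing.* **23**, 1001–1018.

Gretta, L. and Price, E. (2023). Sharp Noisy Binary Search with Monotonic Probabilities. arXiv:2311.00840.

Hall, P. and Welsh, A. H. (1984). Best Attainable Rates of Convergence for Estimates of Parameters of Regular Variation. *The Annals of Statistics.* **12**, 1079–1084.

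Joseph, V. R. (2004). Efficient Robbins-Monro Procedure for Binary Data. *Biometrika.* **91**, 461–470.

Joseph, V. R., Tian, Y. and Wu, C. F. J. (2007). Adaptive Designs for Stochastic Root-Finding. *Statistica Sinica.* **17**, 1549–1565.

Karp, R. M. and Kleinberg, R. (2007). Noisy Binary Search and Its Applications. *Proceedings of the 18th ACM-SIAM Symposium on Discrete Algorithms*, 881–890.

Lau, I. and Scarlett, J. (2026). Order-Optimal Sequential 1-Bit Mean Estimation in General Tail Regimes. arXiv:2604.07796.

Lepski, O. V. (1990). On a Problem of Adaptive Estimation in Gaussian White Noise. *Theory of Probability and Its Applications.* **35**, 454–466.

Nemirovski, A., Juditsky, A., Lan, G. and Shapiro, A. (2009). Robust Stochastic Approximation Approach to Stochastic Programming. *SIAM Journal on Optimization.* **19**, 1574–1609.

Neyer, B. T. (1994). A D-Optimality-Based Sensitivity Test. *Technometrics.* **36**, 61–70.

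Pickands, J. (1975). Statistical Inference Using Extreme Order Statistics. *The Annals of Statistics.* **3**, 119–131.

Robbins, H. and Monro, S. (1951). A Stochastic Approximation Method. *The Annals of Mathematical Statistics.* **22**, 400–407.

Wang, D., Tian, Y. and Wu, C. F. J. (2015). A Skewed Version of the Robbins-Monro-Joseph Procedure for Binary Response. *Statistica Sinica.* **25**, 1679–1689.

Wu, C. F. J. (1985). Efficient Sequential Designs with Binary Data. *Journal of the American Statistical Association.* **80**, 974–984.

Wu, C. F. J. and Tian, Y. (2014). Three-Phase Optimal Design of Sensitivity Experiments (with discussions). *Journal of Statistical Planning and Inference.* **149**, 1–32.
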